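# ON UNKNOWN DISCOUNT RATES & ULTIMATE STATIONARITY: A COMPLETE CLASS ARGUMENT FOR FINITE DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article studies dynamic programs with finitely many states and activities, in which lotteries are allowed and the discount factor is unknown. It proves that every plan is matched or beaten, at all discount factors in $(0,1)$ at once, by a plan that follows one deterministic stationary rule after a finite date. Under commitment, the maximin problem over an arbitrary set of discount factors therefore has a solution of this form. It also has a worst-case prior carried by finitely many points in the closure of that set. For algebraic data, its value is algebraic and can be computed exactly. Neither an order on the states nor supermodularity is assumed.

**Keywords:** maximin principle, multiple discount rates, complete class, Markov decision process, ultimate stationarity.

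## CONTENTS

1. Introduction
2. A Maximin Problem with Finitely Many Activities
3. Efficient Plans & the Complete Class Argument
4. Saddle Points & Exact Solutions
5. Comparison with the Literature
6. Examples

A–F. Proofs

## 1. INTRODUCTION

Since Blackwell [2], the basic message of discounted dynamic programming has been that a planner who knows her discount factor $\delta$ needs only a stationary rule. A planner who merely knows that $\delta$ lies in a set $\mathcal D$ may instead solve

$$\sup_{x_{t+1}\in\Gamma(x_t)}\ \inf_{\delta\in\mathcal D}\ (1-\delta)\sum_{t=0}^\infty\delta^tV(x_t,x_{t+1}).$$

This criterion, axiomatized by Chambers & Echenique [4], is not recursive. Drugeon, Ha-Huy & Nguyen [8] nevertheless obtain a stationary solution, supported by a single discount factor. They assume one capital good, a strictly concave and supermodular payoff, and a compact interval $\mathcal D$. Their argument rests on the monotonicity of optimal paths, and leaves open how much stationarity survives without it.

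This article answers that question for every program with finitely many states and activities, lotteries being allowed. Call a plan *ultimately stationary* if it follows one deterministic rule from some date on. The main result is the following.

> For every plan there is an ultimately stationary plan that is at least as good at every discount factor in $(0,1)$.

In these programs, long-run stationarity thus follows from unanimity among exponential discounters, whatever criterion is used to settle their disagreements.

For finitely many discount factors, such a result is due to Feinberg & Shwartz [9, 10]. It does not pass to the limit. The date at which stationarity begins may diverge as discount factors are added, and every plan is a limit of ultimately stationary ones. A continuum also raises two new difficulties. A modification must satisfy infinitely many inequalities, all of which bind at the original plan. And $(0,1)$ has no most patient member from whom an induction could start.

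The argument has three steps. (i) A common polynomial factor is removed from the gains of all sufficiently late deviations from a plan. (ii) The interval $(0,1)$ is cut into finitely many pieces, each having a favourable deviation that is available at arbitrarily late dates. (iii) These deviations are placed at distant dates, and their probabilities are tuned so that each prevails exactly on its own piece.

For the maximin problem, this yields an ultimately stationary solution. A dual argument adds a worst-case prior with finitely many atoms. Both sides of the saddle point are then finite objects, so that problems with algebraic data can be solved exactly. All results concern plans chosen at date $0$, and time consistency is not claimed.

Section 2 sets out the model and Section 3 states the main theorem. Section 4 solves the maximin problem. Section 5 discusses earlier work, and Section 6 gives examples. The proofs are in the Appendix.

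## 2. A MAXIMIN PROBLEM WITH FINITELY MANY ACTIVITIES

**Assumption T1.** The set of states $X$ is finite. Each state $x$ has a finite non-empty set $\Gamma(x)$ of activities. These sets are disjoint, with union $E$. An activity $e$ is available at the state $x(e)$ and draws the next state from a probability vector $p(e)=(p(y\mid e))_{y\in X}$.

**Assumption V1.** For each $e$, the payoff $V(e,\delta)$ is a real analytic function of $\delta$ on an open interval containing $[0,1]$.

The leading case is a payoff that does not depend on $\delta$. Assumption V1 also lets tastes vary with patience.

Fix an initial law $\nu$ on $X$. A *plan* is a sequence $q=(q_t)_{t\ge0}$ in $\mathbb R_+^E$ such that, with $\bar q_t(x)=\sum_{e\in\Gamma(x)}q_t(e)$,

$$\bar q_0=\nu,\qquad \bar q_{t+1}=\sum_{e\in E}q_t(e)\,p(e).\tag{1}$$

Under any policy, even a randomized and history-dependent one, the laws of the successive activities form a plan. Conversely, $q$ is generated by the Markov policy that chooses $e$ at date $t$ and state $x(e)$ with probability $q_t(e)/\bar q_t(x(e))$. The set $\Pi(\nu)$ of plans is convex, and compact in the product topology. For $0\le\delta<1$, let

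$$v(\delta,q)=(1-\delta)\sum_{t=0}^\infty\delta^t\,q_t\cdot V(\cdot,\delta).$$

This function is bounded, continuous in $\delta$, and affine and continuous in $q$.

**Remark 1.** One may also read $\bar q_t$ as a vector of divisible capital stocks and $q_t$ as their allocation among activities. Then (1) is a deterministic linear technology with $|X|$ capital goods, and no lottery is involved.

Let $\mathcal D\subset(0,1)$ be non-empty, and let $c$ be a continuous function on its closure $\overline{\mathcal D}\subset[0,1]$. The problem is

$$J=\sup_{q\in\Pi(\nu)}\ \inf_{\delta\in\mathcal D}\ \big[v(\delta,q)+c(\delta)\big].\tag{MM}$$

For a fixed $\delta<1$, let $W_\delta\in\mathbb R^X$ solve the Bellman equation

$$W_\delta(x)=\max_{e\in\Gamma(x)}\big\{(1-\delta)V(e,\delta)+\delta\,p(e)\cdot W_\delta\big\}.\tag{2}$$

The choice $c=0$ gives the criterion of [8]. The choice $c(\delta)=-\nu\cdot W_\delta$ gives minimax regret; Lemma 1 below shows that it extends continuously to $\delta=1$.

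A *rule* $\sigma$ selects one activity $\sigma(x)\in\Gamma(x)$ at each state. With $P_\sigma$ its transition matrix and $V_\sigma(\delta)$ its payoff vector, its value is

$$v_\sigma(\delta)=(1-\delta)(I-\delta P_\sigma)^{-1}V_\sigma(\delta).$$

The *loss* of an activity relative to a vector $\phi\in\mathbb R^X$, and relative to a rule, is defined by

$$\ell(e,\delta,\phi)=\phi(x(e))-(1-\delta)V(e,\delta)-\delta\,p(e)\cdot\phi,\qquad \ell_\sigma(e,\delta)=\ell(e,\delta,v_\sigma(\delta)).$$

The following facts are classical.

**Lemma 1. [Rules & Losses]** *Assume T1 and V1.*

*(i) The functions $v_\sigma$ and $\ell_\sigma(e,\cdot)$ extend analytically to a neighbourhood of $[0,1]$, and $\ell_\sigma(\sigma(x),\cdot)=0$.*

*(ii) For every rule $\sigma$, every $q\in\Pi(\nu)$ and every $\delta\in[0,1)$,*

$$v(\delta,q)=\nu\cdot v_\sigma(\delta)-\sum_{t=0}^\infty\delta^t\,q_t\cdot\ell_\sigma(\cdot,\delta).\tag{3}$$

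*(iii) For each $z\in[0,1)$, some rule has only non-negative losses on a right neighbourhood of $z$. The same holds on the left of each $z\in(0,1]$.*

A rule $\beta$ given by (iii) at $z=1$ is a *Blackwell rule*. It satisfies $v_\beta(\delta)=W_\delta$ near $1$. Set $W_1=v_\beta(1)=\lim_{\delta\uparrow1}W_\delta$.

## 3. EFFICIENT PLANS & THE COMPLETE CLASS ARGUMENT

A plan $q'$ *dominates* $q$ if $v(\delta,q')\ge v(\delta,q)$ for all $\delta\in(0,1)$. A plan is *efficient* if every plan that dominates it has the same value at every $\delta$. A plan is *stationary from date $N$* if, for some rule $\sigma$, every $q_t$ with $t\ge N$ is carried by $\sigma(X)$. It is *ultimately stationary* if this holds for some $N$.

A deviation made at date $t$ has an effect proportional to $\delta^t$. A later deviation therefore gains in relative importance as $\delta$ rises. The next lemma shows that the points where one deviation takes over from another can be prescribed exactly, even though the effect of each deviation varies with its date.

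**Lemma 2. [A Relay Argument]** *Let $n\ge2$, $0=z_0<z_1<\dots<z_n=1$ and $\theta_1,\dots,\theta_n\in\{-1,1\}$. For each $i$, let $T_i$ be an infinite set of dates and $(h_{i,t})_{t\in T_i}$ a family of $C^1$ functions on $[0,1)$. Suppose that the following hold uniformly in $t$.*

*(a) On each compact subset of $[0,1)$, the functions $h_{i,t}$ and $h'_{i,t}$ are bounded.*

*(b) For some $\kappa,\eta>0$, one has $\theta_ih_{i,t}\ge\kappa$ within distance $\eta$ of $[z_{i-1},z_i]$ if $i<n$, and within distance $\eta$ of $z_{n-1}$ if $i=n$.*

*(c) For some constant $C$ and some function $m>0$ on $[z_{n-1},1)$, one has there $\theta_nh_{n,t}\ge m$, and $\theta_nh_{i,t}\ge-Cm$ for $i<n$.*

*Then there are dates $t_i\in T_i$ and weights $\lambda_i>0$ such that*

$$S(\delta)=\sum_{i=1}^n\lambda_i\,\delta^{t_i}h_{i,t_i}(\delta)$$

*satisfies $\theta_iS>0$ on $(z_{i-1},z_i)$ for every $i$.*

This lemma implies that an efficient plan cannot hesitate forever between activities that make a difference to anyone.

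**Proposition 1. [Efficient Plans]** *Assume T1 and V1. Let $q$ be efficient, let $F$ be the set of activities with $q_t(e)>0$ for infinitely many $t$, and let $Y=\{x(e):e\in F\}$. For every rule $\sigma$ with $\sigma(Y)\subset F$,*

$$\ell_\sigma(e,\delta)=0\qquad\text{for all }e\in F\text{ and }\delta\in[0,1].$$

**Theorem 1. [Ultimately Stationary Plans Form a Complete Class]** *Assume T1 and V1. For every $q\in\Pi(\nu)$ there is an efficient and ultimately stationary plan $q^*\in\Pi(\nu)$ such that*

$$v(\delta,q^*)\ge v(\delta,q)\qquad\text{for all }\delta\in(0,1).$$

Call a criterion $U:\Pi(\nu)\to[-\infty,\infty)$ *Paretian* if $U(q')\ge U(q)$ whenever $q'$ dominates $q$.

**Corollary 1. [Paretian Criteria]** *Assume T1 and V1. Every upper semicontinuous Paretian criterion has an ultimately stationary maximizer. This remains true under any feasible family of constraints $v(\delta,q)\ge b(\delta)$, $\delta\in\mathcal D$.*

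Indeed, a maximizer exists by compactness, and any plan that dominates it is again feasible and optimal. The criterion need not be linear or concave, and the function $b$ is arbitrary.

## 4. SADDLE POINTS & EXACT SOLUTIONS

Corollary 1 applies to (MM). It remains to describe the worst case. Since $\overline{\mathcal D}$ may contain $1$, set $v(1,q)=\limsup_{\delta\uparrow1}v(\delta,q)$. For $T\ge1$ and $\phi\in\mathbb R^X$, define the truncated value

$$G_T(q,\delta,\phi)=c(\delta)+(1-\delta)\sum_{t<T}\delta^t\,q_t\cdot V(\cdot,\delta)+\delta^T\,\bar q_T\cdot\phi.$$

A *certificate for the bound $u$* consists of a date $M\ge1$, points $\delta_1>\dots>\delta_k$ of $\overline{\mathcal D}$, positive weights $\mu_i$ summing to one, and vectors $\phi_i\in\mathbb R^X$, with $\phi_1=W_1$ if $\delta_1=1$. It must satisfy

$$\sum_{i\le j}\mu_i\,\delta_i^M\,\ell(e,\delta_i,\phi_i)\ge0\qquad\text{for all }e\in E\text{ and }j\le k,\tag{4}$$

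$$\sum_{i\le k}\mu_i\,G_M(q,\delta_i,\phi_i)\le u\qquad\text{for all }q\in\Pi(\nu).\tag{5}$$

The left side of (5) is affine in $(q_0,\dots,q_{M-1})$, which ranges over a polytope. Hence (5) need only be checked at finitely many vertices.

**Lemma 3. [Finite Certificates]** *Assume T1 and V1.*

*(i) A certificate for $u$ implies $\sum_i\mu_i[v(\delta_i,q)+c(\delta_i)]\le u$ for every plan $q$, and hence $J\le u$.*

*(ii) There is a certificate for $J$.*

**Theorem 2. [A Finite Saddle Point]** *Assume T1 and V1, with $\mathcal D\subset(0,1)$ non-empty and $c$ continuous on $\overline{\mathcal D}$.*

*(i) Problem (MM) has an ultimately stationary solution.*

*(ii) There are finitely many points $\delta_1>\dots>\delta_k$ in $\overline{\mathcal D}$ and positive weights $\mu_i$ summing to one such that*

$$J=\max_{q\in\Pi(\nu)}\sum_{i=1}^k\mu_i\big[v(\delta_i,q)+c(\delta_i)\big].$$

*Every solution of (MM) attains this maximum.*

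*(iii) Suppose that $0<\delta_1<1$, as is the case when $\overline{\mathcal D}\subset(0,1)$. Then there is a date after which every solution of (MM) uses only activities that attain the maximum in the Bellman equation (2) for $\delta_1$.*

The saddle point of [8] pairs a stationary rule with one discount factor. In a general finite program, the rule is preceded by a finite transition and the discount factor is replaced by a finite mixture. Section 6.1 shows that both changes are needed.

**Theorem 3. [Exact Solution]** *Assume T1. Let $\nu$ and $p$ have real algebraic entries, and let each $V(e,\cdot)$ be a polynomial with real algebraic coefficients. Let $\mathcal D$ and the graph of the continuous function $c$ be semialgebraic sets, given with real algebraic coefficients. Then $J$ is an algebraic number. A terminating algorithm computes $J$, an ultimately stationary solution and a prior as in Theorem 2(ii), all with algebraic entries.*

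This covers maximin and minimax regret over any interval with rational endpoints, including $(0,1)$. No bound on the running time is claimed.

## 5. COMPARISON WITH THE LITERATURE

### 5.1 Optimization & Dynamic Programming

**Drugeon, Ha-Huy & Nguyen [8].** Their article is the source of the question. Its state is a real number, and it obtains stationarity from date $0$ together with time consistency. It is therefore not a special case of Theorem 2. The present results allow any finite transition structure, uncertainty about the next state and any set of discount factors.

**Blackwell [2].** A Blackwell rule dominates every plan on some interval $(b,1)$. In general no single plan does so on all of $(0,1)$. Theorem 1 shows that the class of ultimately stationary plans does.

**Feinberg & Shwartz [9, 10].** These are the closest results. They establish ultimate stationarity in finite models, first for a weighted sum of finitely many discounted payoffs and then under finitely many constraints. They allow several payoffs at the same discount factor, which Theorem 1 does not cover. Section 6.2 shows that this cannot be allowed on a continuum. Their successive elimination of activities, starting from the most patient criterion, is borrowed in Step 2 of Appendix E. It plays no part in Theorem 1.

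Carmon & Shwartz [3] extend the weighted criterion to certain infinite series of exponentials. Chatterjee, Forejt & Wojtczak [5] prove decidability for finitely many objectives, each with its own discount factor. Bahmani et al. [1] study social welfare for finitely many principals. The device of following one rule for a long time before switching to an average-optimal rule appears in Krass, Filar & Sinha [15].

**Robust optimization.** Robust dynamic programming, as in Iyengar [12], relies on the adversary being free to choose anew at each date. In (MM) one discount factor governs all dates. Neyman [16] treats stochastic games and general decreasing weights, and obtains strategies that are approximately optimal over small sets of time preferences. The present results are exact and concern large sets, but only one decision maker and exponential weights.

### 5.2 Decision Theory

**Chambers & Echenique [4].** Domination is the unanimity relation that they study. The variational criterion of Dong-Xuan & Bich [7] and the minimax regret approach of DeCanio, Manski & Sanstad [6] also respect it. Jackson & Yariv [13] show that Paretian, non-dictatorial aggregation of discount factors conflicts with time consistency. Corollary 1 shows that, in finite programs, such aggregation still leads to stationary behaviour after a finite date. Theorem 2(iii) is an exact, finite-date counterpart of Weitzman's principle [19] that the lowest discount rate governs the distant future. Here the relevant rate is the lowest one in the worst-case prior.

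**Karlin [14].** With a single state, the model is a statistical decision problem: one observes a geometric variable $t$ with unknown parameter $\delta$ and then acts. With two activities, Theorem 1 then reduces to the variation-diminishing argument behind Karlin's complete class theorems. In a dynamic program, the effect of a decision also depends on the whole continuation of the plan. Lemma 2 is designed to handle this dependence. Its use of successively dominant monomials is familiar from proofs that Descartes' rule of signs is sharp [11].

## 6. EXAMPLES

### 6.1 A Linear Investment Example

Let $X=\{0,1\}$. At state $x$ the planner chooses the next state $y$ and receives $2x-y$. Let $x_t$ be the probability of state $1$ at date $t$. Any sequence $(x_t)_{t\ge1}$ in $[0,1]$ is feasible, and

$$v(\delta,q)=(1-\delta)\Big[2x_0+(2\delta-1)\sum_{t\ge0}\delta^tx_{t+1}\Big].$$

The constant plan $x_t=1/2$ randomizes forever and is worth $1/2$. It is dominated by the plan with $x_1=0$ and $x_t=1$ for $t\ge2$, which is worth $1/2+2(\delta-1/2)^2$.

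Now take $\mathcal D=[1/4,3/4]$ and $c=0$, and add $K(\delta-1/4)(3/4-\delta)$ to every payoff. This term is the value of an exogenous income that is constant from date $2$. The example can thus be rewritten with six states and payoffs independent of $\delta$. Fix $K$ so large that $v(\cdot,q)$ is strictly concave on $\mathcal D$ for all $q$ and $x_0$.

For $N\ge1$, let $x_0=\frac12[4^{-N}+(3/4)^N]$. Let $q^N$ have $x_1=\dots=x_N=0$ and $x_t=1$ afterwards. Then

$$v(\tfrac14,q^N)=\tfrac32x_0-\tfrac12\,4^{-N}=\tfrac12x_0+\tfrac12(\tfrac34)^N=v(\tfrac34,q^N),$$

and this common value is the minimum over $\mathcal D$. Put weights $\mu$ and $1-\mu$ on $1/4$ and $3/4$, with $3\mu/(1-\mu)=3^{N-1/2}$. In the weighted value, the coefficient of $x_{t+1}$ is

$$\tfrac18\,4^{-t}\big[(1-\mu)3^t-3\mu\big].$$

It is negative for $t<N$ and positive for $t\ge N$. So $q^N$ is the unique maximizer of the weighted value, and hence the unique solution of (MM). It is not stationary from any date before $N$. The transition can therefore be arbitrarily long in one fixed model, as the initial law varies.

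Moreover, $\max_qv(\delta,q)>J$ for every $\delta\in\mathcal D$. In the interior this follows from strict concavity. At $1/4$ it follows by never investing, and at $3/4$ by always investing. No single discount factor supports the solution, and the maximin value is strictly below the minimax value.

### 6.2 Models without a Stationary Complete Class

**Without lotteries.** In the two-state model take the payoff $3x-y$ and $x_0=0$, so that $v=(1-\delta)(3\delta-1)\sum_t\delta^tx_{t+1}$. If one path dominates another, their sums $\sum_t\delta^tx_{t+1}$ must agree at $\delta=1/3$. For sequences of zeros and ones, this forces the paths to coincide. An aperiodic path is thus dominated by no ultimately stationary deterministic path.

**With two payoffs at each discount factor.** Require domination for both $2x-y$ and $y-2x$. The values must then coincide at every $\delta$, and so must the sequences $(x_t)$. Any aperiodic path is again a counterexample.

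**With non-exponential weights.** Require domination for all non-increasing summable weights, that is, for all partial sums of expected payoffs. Let the planner choose $y_t\in\{0,1\}$ at the state $(y_{t-1},y_{t-2})$, starting from $(0,0)$, for a payoff $y_t-2y_{t-1}+y_{t-2}$. The partial sums are $y_t-y_{t-1}$. If a plan with expectations $y'_t$ dominates a path $y$, then $y'_t-y_t$ is non-negative and non-decreasing. An aperiodic path has $y_t=1$ infinitely often, which forces $y'=y$.

**With a continuum of activities.** Take one state, activities $y\in[0,1]$ and the payoff $\delta y-y^2/2$. The unique maximizer of $\int_0^1v\,d\delta$ is $y_t=(t+1)/(t+3)$. No other plan dominates it, and it never becomes stationary.

## A. PROOF OF LEMMA 1

(i) The matrix $(1-\delta)(I-\delta P_\sigma)^{-1}$ is rational in $\delta$ and stochastic on $[0,1)$. It therefore has no pole in $[0,1]$. The equality $\ell_\sigma(\sigma(x),\cdot)=0$ restates the definition of $v_\sigma$.

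(ii) By (1), $q_t\cdot\ell_\sigma=\bar q_t\cdot v_\sigma-(1-\delta)q_t\cdot V-\delta\,\bar q_{t+1}\cdot v_\sigma$. Multiply by $\delta^t$ and sum.

(iii) A rule that attains the maximum in (2) has $v_\sigma(\delta)=W_\delta$, and so has non-negative losses at $\delta$. Along a sequence approaching $z$ strictly from the chosen side, one rule does so infinitely often. By (i), each of its losses has a constant sign close to $z$ on that side. QED

## B. PROOF OF LEMMA 2

Reduce $\eta$ so that $2\eta<z_i-z_{i-1}$ for all $i$. Put $B_i=[z_i-\eta,z_i+\eta]$ for $1\le i<n$. Let $K$ be a bound in (a) on $[0,z_{n-1}+\eta]$.

Choose dates $t_i\in T_i$ whose gaps $d_i=t_{i+1}-t_i$ are all at least $d$, where $d$ will be large. Write $h_i=h_{i,t_i}$ and $w_i(\delta)=\lambda_i\delta^{t_i}$. For $\xi\in[-1,1]^{n-1}$, define the weights by $\lambda_1=1$ and

$$w_{i+1}(z_i)\,|h_{i+1}(z_i)|=\exp(\xi_i)\,w_i(z_i)\,|h_i(z_i)|.\tag{6}$$

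They are positive and continuous in $\xi$. By (a) and (b),

$$R_i(\delta):=\frac{w_{i+1}(\delta)}{w_i(\delta)}=\gamma_i\Big(\frac{\delta}{z_i}\Big)^{d_i},\qquad\frac{\kappa}{3K}\le\gamma_i\le\frac{3K}{\kappa}.$$

All limits below are taken as $d\to\infty$, and are uniform in $\xi$ and in the dates. In the $C^1$ norm, $R_i\to0$ on $[0,z_i-\eta]$ and $1/R_i\to0$ on $[z_i+\eta,1]$. Taking products,

$$\frac{w_j}{w_i}\to0\ \text{ in }C^1\qquad\begin{cases}\text{on }[0,z_i-\eta]&\text{if }j>i,\\ \text{on }[z_{i-1}+\eta,1]&\text{if }j<i.\end{cases}\tag{7}$$

*Away from the nodes.* Consider the part of $(z_{i-1},z_i)$ outside the sets $B_j$. If $i<n$, then (7) and (a) give $S/w_i=h_i+o(1)$. If $i=n$, then (7) and (c) give $\theta_nS/w_n\ge(1-o(1))m$. In both cases $\theta_iS>0$ there for large $d$.

*Near a node.* On $B_i$, write $S=w_if_i^-+w_{i+1}f_i^+$, where

$$f_i^-=\sum_{j\le i}\frac{w_j}{w_i}h_j,\qquad f_i^+=\sum_{j>i}\frac{w_j}{w_{i+1}}h_j.$$

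By (7) and (a), $f_i^--h_i$ and $f_i^+-h_{i+1}$ tend to zero in $C^1(B_i)$. For large $d$, both $\theta_if_i^-$ and $\theta_{i+1}f_i^+$ are therefore at least $\kappa/2$, and their derivatives are bounded independently of $d$. Define on $B_i$

$$\Lambda_i=\log\frac{w_{i+1}|f_i^+|}{w_i|f_i^-|}.$$

Then $\Lambda_i'(\delta)=d_i/\delta+O(1)$, which is positive for large $d$. By (6), $\Lambda_i(z_i)=\xi_i+o(1)$.

*Choice of the weights.* Fix a large $d$ and the dates. The map $\xi\mapsto(\xi_i-\Lambda_i(z_i))_{i<n}$ is continuous and sends $[-1,1]^{n-1}$ into itself. By Brouwer's theorem it has a fixed point, at which $\Lambda_i(z_i)=0$ for all $i$.

If $\theta_i=\theta_{i+1}$, then $S$ has this sign throughout $B_i$. Otherwise $S$ has the sign of $\theta_{i+1}\Lambda_i$. That sign is $\theta_i$ to the left of $z_i$ and $\theta_{i+1}$ to the right. QED

## C. PROOF OF PROPOSITION 1

Choose $N$ such that $q_t$ is carried by $F$ for all $t\ge N$. If $e\in F$ and $p(y\mid e)>0$, then $\bar q_t(y)>0$ infinitely often, so $y\in Y$. Hence $(Y,F)$ is itself a model satisfying T1 and V1. For a rule with $\sigma(Y)\subset F$, the values on $Y$ and the losses on $F$ are the same in both models. In the rest of the proof, rules and losses are those of the smaller model.

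*Step 1: a common factor.* For two rules $\sigma$ and $\tau$, identity (3) gives

$$v_\sigma-v_\tau=(I-\delta P_\tau)^{-1}\big(\ell_\sigma(\tau(x),\delta)\big)_{x\in Y}.$$

By the definition of the losses,

$$\ell_\tau(e,\delta)=\ell_\sigma(e,\delta)-(v_\sigma-v_\tau)(x(e))+\delta\,p(e)\cdot(v_\sigma-v_\tau).$$

Each loss of $\tau$ is thus a linear combination of the losses of $\sigma$, with coefficients analytic on $(-1,1)$. The same holds with the two rules exchanged. In particular, the conclusion holds for all rules or for none. Suppose that it holds for none.

For $z\in[0,1)$, let $\omega(z)$ be the least order of vanishing at $z$ among the functions $\ell_\sigma(e,\cdot)$, $e\in F$. By the preceding paragraph it does not depend on $\sigma$. By Lemma 1(i), it is finite, and it is zero for all but finitely many $z$. Define

$$g(\delta)=\prod_{z\in[0,1)}(\delta-z)^{\omega(z)},\qquad m_\sigma(e,\delta)=\frac{\ell_\sigma(e,\delta)}{g(\delta)}.$$

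Each $m_\sigma(e,\cdot)$ is analytic near $[0,1]$, and

$$\text{the vector }m_\sigma(\cdot,z)\text{ is non-zero for every rule }\sigma\text{ and every }z\in[0,1).\tag{8}$$

Let $\beta$ be a Blackwell rule. Choose $e^*\in F$ such that $\ell_\beta(e^*,\cdot)$ has the least order of vanishing at $1$, and put $m=m_\beta(e^*,\cdot)$. There are $b\in(0,1)$ and $C_0$ such that

$$g>0,\qquad m>0,\qquad0\le m_\beta(e,\cdot)\le C_0m\quad(e\in F)\qquad\text{on }[b,1).\tag{9}$$

*Step 2: deviations.* A *type* is a triple $(e,\sigma,L)$, with $e\in F$, $\sigma$ a rule and $L\ge0$ an integer. Its *dates* are the infinitely many $t\ge N$ with $q_t(e)>0$. Fix a type and one of its dates.

Under the Markov policy that generates $q$, let $r_j$ be the law of the activity at date $t+j$, given that $e$ is used at date $t$. Then $r$ is a plan starting from $x(e)$, and $r_0$ is the unit mass at $e$. Moreover $q_{t+j}\ge q_t(e)r_j$, so $r$ is carried by $F$. Let $s$ be the plan from $x(e)$ that follows $\sigma$ for $L$ dates and $\beta$ afterwards.

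Define $\Delta$ to be zero before date $t$, with $\Delta_{t+j}=s_j-r_j$ for $j\ge0$. It satisfies (1) with $\nu$ replaced by $0$, and $\Delta\ge-q/q_t(e)$. For finitely many such deviations $\Delta^i$ and positive weights $\lambda_i$, it follows that

$$q+\varepsilon\sum_i\lambda_i\Delta^i\in\Pi(\nu)\qquad\text{for all small }\varepsilon>0.\tag{10}$$

Apply (3) to $r$ and $s$. The change in value per unit of $\Delta$ is $\delta^tg(\delta)h_t(\delta)$, where

$$h_t(\delta)=\sum_{j\ge0}\delta^j\,(r_j-s_j)\cdot m_\tau(\cdot,\delta)\qquad\text{for any rule }\tau.\tag{11}$$

Since $\|r_j-s_j\|_1\le2$, the functions $h_t$ and $h_t'$ are bounded on compact subsets of $[0,1)$, uniformly over types and dates.

Take $\tau=\beta$ in (11). As $s_j\cdot m_\beta=0$ for $j\ge L$, (9) gives, on $[b,1)$,

$$h_t\ge-LC_0m\ \text{ for every type},\qquad h_t\ge m\ \text{ for the type }(e^*,\beta,0).\tag{12}$$

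*Step 3: a favourable type near each point.* Let $I\subset[0,1)$ be a non-degenerate compact interval on which $\theta g\ge0$, with $\theta\in\{-1,1\}$. Let $z\in I$. By Lemma 1(iii), some rule $\sigma$ has non-negative losses on a one-sided neighbourhood of $z$ inside $I$. By continuity, $\theta m_\sigma(\cdot,z)\ge0$. By (8), $\theta m_\sigma(e,z)>0$ for some $e\in F$.

For the type $(e,\sigma,L)$ with $L\ge1$, take $\tau=\sigma$ in (11). As $s_j\cdot m_\sigma=0$ for $j<L$,

$$\theta h_t(z)\ge\theta m_\sigma(e,z)-\frac{z^L}{1-z}\,\|m_\sigma(\cdot,z)\|_\infty.$$

For large $L$ the right side is positive, and it does not depend on $t$. The uniform bound on $h_t'$ then gives a neighbourhood of $z$, open in $[0,1)$, on which $\theta h_t$ exceeds a positive constant at all dates of this type.

*Step 4: the improvement.* Fix $b'\in(b,1)$ and cut $[0,b']$ at the zeros of $g$. Each resulting compact interval is covered by the neighbourhoods of Step 3. Subdivide it so that each closed piece lies in one of them. This gives nodes $0=z_0<\dots<z_{n-1}=b'$ and, for each $i<n$, a sign $\theta_i$ and a type. Add $z_n=1$, with $\theta_n=1$ and the type $(e^*,\beta,0)$. Then $\theta_ig>0$ on every $(z_{i-1},z_i)$.

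These families satisfy the hypotheses of Lemma 2. Condition (a) was checked in Step 2. Condition (b) follows from Step 3 for $i<n$, and from (9) and (12) for $i=n$. Condition (c) is (12).

Use in (10) the dates and weights given by the lemma. The value of the new plan exceeds that of $q$ by $\varepsilon g(\delta)S(\delta)$. This is positive between the nodes, and so non-negative on all of $(0,1)$. The efficiency of $q$ is contradicted. QED

## D. PROOF OF THEOREM 1

The plans that dominate $q$ form a non-empty compact set. By bounded convergence, $q'\mapsto\int_0^1v(\delta,q')\,d\delta$ is continuous. Let $\hat q$ maximize it over that set. Since values are continuous in $\delta$, the plan $\hat q$ is efficient.

Apply Proposition 1 to $\hat q$. Choose $N$ such that $\hat q_t$ is carried by $F$ for $t\ge N$, and a rule $\sigma$ with $\sigma(Y)\subset F$. Let $q^*$ agree with $\hat q$ before date $N$ and follow $\sigma$ from then on. In (3), the two plans have the same terms before $N$ and zero terms from $N$ on. They therefore have the same value at every $\delta$. QED

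## E. PROOF OF LEMMA 3

(i) For $T\ge M$, the numbers $\delta_i^{T-M}$ are non-negative and non-increasing in $i$. Summation by parts and (4) give $\sum_i\mu_i\delta_i^T\ell(e,\delta_i,\phi_i)\ge0$ for every $e$. Since

$$G_{T+1}(q,\delta,\phi)-G_T(q,\delta,\phi)=-\delta^Tq_T\cdot\ell(\cdot,\delta,\phi),$$

inequality (5) remains true with any $T\ge M$ in place of $M$.

If $\delta_i<1$, then $G_T(q,\delta_i,\phi_i)\to v(\delta_i,q)+c(\delta_i)$. To treat the case $\delta_1=1$, let $\delta\uparrow1$ in

$$v(\delta,q)\le(1-\delta)\sum_{t<T}\delta^tq_t\cdot V(\cdot,\delta)+\delta^T\bar q_T\cdot W_\delta.$$

This gives $v(1,q)+c(1)\le G_T(q,1,W_1)$ for every $T$, and the first claim follows. The second follows because $v(\delta_i,q)+c(\delta_i)\ge\inf_{\mathcal D}[v(\cdot,q)+c]$ for every $\delta_i\in\overline{\mathcal D}$.

(ii) *Step 1: a prior.* If $q$ is a finite convex combination of ultimately stationary plans, then $v(\cdot,q)$ is continuous on $[0,1]$ by Lemma 1(i). The corresponding functions $v(\cdot,q)+c$ form a convex subset of $C(\overline{\mathcal D})$. This subset does not meet the open convex set $\{f:\min f>J\}$. The separation theorem and the Riesz representation theorem give a probability $\mu$ on $\overline{\mathcal D}$ such that

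$$\int[v(\delta,q)+c(\delta)]\,d\mu\le J\qquad\text{for every ultimately stationary }q.\tag{13}$$

*Step 2: a terminal rule.* Let $\beta$ be a Blackwell rule of the full model. Then $\ell(e,1,W_1)=\ell_\beta(e,1)\ge0$ for all $e$, with equality on $\beta(X)$. If $\mu(\{1\})>0$, let $F_0$ be the set of activities for which equality holds. Otherwise let $F_0=E$. Put $C_0=\{1\}$.

Partition $(0,1)$ into finitely many points and open intervals, on each of which every loss of every rule has a constant sign: positive, negative or zero. List the cells of positive $\mu$-measure from right to left as $C_1,\dots,C_n$, where $n$ may be zero. Pick $y_j\in C_j$.

For $j\ge1$, restrict the model to $F_{j-1}$, and let $F_j$ consist of the activities that attain the maximum in its Bellman equation at $y_j$. Each $F_j$ contains an activity at every state. Choose a rule $\sigma$ with values in $F_n$. It is optimal at $y_j$ in the model restricted to $F_{j-1}$. So at $y_j$, and hence throughout $C_j$, its loss is zero on $F_j$ and positive on $F_{j-1}\setminus F_j$.

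Set $\phi(\delta)=v_\sigma(\delta)$ for $\delta<1$ and $\phi(1)=W_1$. Write $\ell_e(\delta)=\ell(e,\delta,\phi(\delta))$. There are two cases.

- If $e\in F_n$, then $\ell_e=0$ $\mu$-almost everywhere on $(0,1]$. Put $U_e=(0,1]$.
- Otherwise, let $j\ge0$ be the first index with $e\notin F_j$. Then $\mu(C_j)>0$, $\ell_e>0$ on $C_j$, and $\ell_e=0$ almost everywhere to the right of $C_j$. Let $U_e$ consist of $C_j$ and all points of $[0,1]$ to its right.

Define $\psi_e(\delta)=\delta^M\ell_e(\delta)$ on $U_e$, and $\psi_e(\delta)=-\delta^M|\ell_e(\delta)|$ elsewhere. For all large $M$,

$$\int\psi_e\,d\mu\ge0\qquad\text{for every }e.\tag{14}$$

To see this, let $y=\inf U_e$. If $y=0$, then $\psi_e\ge0$ almost everywhere. If $y>0$, divide by $y^M$. When $C_j$ is an open interval, the integral over $U_e$ tends to $+\infty$ while the rest stays bounded. When $C_j=\{y\}$, the integral over $U_e$ is a positive constant while the rest tends to zero. Fix such an $M\ge1$.

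*Step 3: the truncated values.* Given $q$, consider the ultimately stationary plan that follows $q$ for $M$ dates, then $\sigma$ for $L$ dates, and then $\beta$. For $\delta<1$, its value plus $c(\delta)$ tends to $G_M(q,\delta,\phi(\delta))$ as $L\to\infty$. If $\mu(\{1\})>0$, then $P_\sigma W_1=W_1$, so the corresponding quantity at $\delta=1$ equals $G_M(q,1,W_1)$ for every $L$. By (13) and bounded convergence,

$$\int G_M(q,\delta,\phi(\delta))\,d\mu\le J.\tag{15}$$

*Step 4: finite support.* Let $Z$ be the set of $\delta\in\overline{\mathcal D}$ such that $\ell_e(\delta)\ge0$ whenever $\delta\in U_e$. Then $\mu(Z)=1$. By Richter's theorem [17], the integrals of finitely many integrable functions under a probability on $Z$ are reproduced by a finitely supported probability on $Z$. Apply it to the integrands in (14), and to those in (15) at the vertices of the polytope of $(q_0,\dots,q_{M-1})$.

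This gives atoms $\delta_1>\dots>\delta_k$ and weights $\mu_i$. Put $\phi_i=\phi(\delta_i)$. Then (5) holds with $u=J$. If $\delta_j\in U_e$, every term in (4) is non-negative. If $\delta_j\notin U_e$, the sum in (4) includes all atoms in $U_e$, so it is at least $\sum_{i\le k}\mu_i\psi_e(\delta_i)\ge0$. QED

## F. PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* (i) The criterion in (MM) is Paretian. It is upper semicontinuous as an infimum of continuous functions. Corollary 1 applies.

(ii) Take a certificate for $J$. By Lemma 3(i), no plan has a weighted value above $J$. A solution of (MM) satisfies $v(\delta_i,q)+c(\delta_i)\ge J$ for every $i$, so it attains this bound.

(iii) Set $\delta_2=0$ if $k=1$, and let $\|V\|$ be the maximum of $|V|$ on $E\times[0,1]$. Suppose that a solution $q$ uses at a date $t\ge1$ an activity $e$ with $\gamma_e:=\ell(e,\delta_1,W_{\delta_1})>0$. On the event that $e$ would be used at $t$, switch instead to a rule that is optimal for $\delta_1$. The weighted value rises by at least

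$$q_t(e)\big[\mu_1\gamma_e\delta_1^t-2\|V\|\delta_2^t\big].$$

This is positive beyond a date that does not depend on $q$ or $e$. Such a use of $e$ beyond that date would contradict (ii). QED

*Proof of Theorem 3.* By Tarski's theorem [18], first-order statements about the ordered field of real numbers, with algebraic coefficients, are decidable. Moreover, a true existential statement has an algebraic witness, which can be found by enumeration. The functions $v_\sigma$ are rational with algebraic coefficients, so a Blackwell rule and $W_1$ can be computed.

For $n=1,2,\dots$, test whether there exist:

- a real number $u$;
- a plan $q$, stationary from date $n$, with $v(\delta,q)+c(\delta)\ge u$ for all $\delta\in\mathcal D$;
- a certificate for $u$ with $M\le n$ and $k\le n$.

Such a plan is described by $q_0,\dots,q_{n-1}$ and one of finitely many rules $\sigma$, and it satisfies $v(\delta,q)+c(\delta)=G_n(q,\delta,v_\sigma(\delta))$. Each test is therefore a first-order statement.

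In any witness, the plan shows that $u\le J$ and the certificate shows that $J\le u$. By Theorem 2(i) and Lemma 3(ii), the test succeeds for some $n$. An algebraic witness then provides $J$, a solution and a prior. QED
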